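# SECOND ORDER CONDITIONS AND VARIATION OF SINGULAR FREE BOUNDARIES IN BOUNDARY CONTROL OF THE ONE-PHASE STEFAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** This paper deals with optimality conditions for the boundary control of the parabolic obstacle problem

$$
\begin{aligned}
&y\ge 0,\quad y_t-\Delta y\ge f,\quad y\,(y_t-\Delta y-f)=0 &&\text{on } Q=\Omega\times]0,T[,\\
&By=u &&\text{on } \Sigma=\Gamma\times]0,T[,\\
&y(x,0)=0&&\text{on }\Omega,
\end{aligned}\tag{0.1}
$$

in the case where it describes melting. Here $\Omega\subset R^N$ is a smooth bounded domain with boundary $\Gamma$, and $B$ is the Dirichlet, Neumann or Robin operator. The function $f$ equals $-1$ on the initial ice $I\Subset\Omega$, which satisfies an exterior ball condition, and it is positive on the initial water. The control runs over the cone $U$ of nonnegative functions in $L^2(\Sigma)$ which are nondecreasing in $t$. Then $\theta=y_t$ is the temperature in the one-phase Stefan problem, and $u_t\ge0$ is the boundary temperature or heat flux [19].

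For general obstacles and elliptic operators, Barbu [4] obtained first order necessary conditions at sufficiently regular optimal controls, with a measure in the adjoint equation (see also [5]). Directional differentiability of the state was proved by Mignot [23] for elliptic problems and by Christof [14] for parabolic ones; see also [6], and [13], [16] for boundary data. Second order conditions have been studied for elliptic obstacle problems [15] and for a free boundary with surface tension [3]. Expansions of the free boundary itself have been obtained when it is regular [24], and in control problems it is usually taken to be a graph [1], [20]. In (0.1), however, every piece of ice that splits or disappears produces a singularity, and the singular set may have dimension $N-1$ [18].

We make no assumption on the free boundary or on $N$. We prove that *near every free boundary point, regular or singular, a change of the control in $U$ acts to first order as a translation in space and time.* From this we deduce that *the map $u\to y$ is of class $C^2$ from $U$ to $L^q(Q)$ for $q<2$.* Two applications follow. For a quadratic cost with pointwise bounds on $u_t$, we obtain necessary and sufficient second order conditions with no gap between them. For costs containing the total melting time and the position of the free boundary, we obtain a maximum principle, provided that the ice disappears before time $T$. To our knowledge these are the first results of this kind which allow singular free boundaries in several dimensions. Controls which are not monotone in $t$ are not treated.

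The paper is organized as follows. Section 1 fixes the notation, and Section 2 describes the control system and its linearization. The main results, Theorems 1 and 2, are stated in Section 3 and proved in Sections 4 and 5. Section 6 contains the optimality conditions.

**1. Basic notations.** The boundary $\Gamma$ is of class $C^\infty$. Either $By=y$, or $By=\partial y/\partial\nu+\alpha y$ with a constant $\alpha\ge0$. The norm and inner product of $L^2(\Sigma)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. We write
$$X=(x,t),\quad e_0=(0,1),\quad D=(\nabla,\partial_t),\quad L=\partial_t-\Delta,\quad C_r(X)=\overline{B_r(x)}\times[t-r^2,t].$$
Functions are extended by zero for $t\le0$, and $d_\delta w=w-w(\cdot-\delta e_0)$.

A function is caloric, subcaloric or supercaloric if $Lw=0$, $Lw\le0$ or $Lw\ge0$ in the sense of distributions. A continuous $w\ge0$ which is subcaloric on $\{w>0\}$ is subcaloric. For such $w$, the $L^1$ norm controls locally both $\sup w$ and the $L^2$ norm of $\nabla w$.

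Let $\mathcal H$ be the space of continuous functions on $\overline\Omega\times[0,T[$ which vanish at $t=0$, are $C^1$ in $x$ near $\Sigma$, and satisfy $Bw=0$. We use the maximum principle in the following form: if $w\in\mathcal H$, $M\ge0$ and $Lw\le0$ on $\{w>M,\ t<s\}$, then $w\le M$ for $t\le s$. The condition $Bw=0$ may be relaxed here to $Bw\le0$.

For $h\in L^2(\Sigma)$, let $\zeta_h$ solve $L\zeta_h=0$, $B\zeta_h=h$, $\zeta_h(0)=0$. The map $h\to\zeta_h$ is positive and compact from $L^2(\Sigma)$ to $L^2(Q)$ [22].

The set $U-U$ contains $C^1(\overline\Sigma)$, so it is dense in $L^2(\Sigma)$. A map $\Psi$ from $U$ to a Banach space is *of class $C^1$* if there are bounded linear operators $\Psi'(u)$ on $L^2(\Sigma)$, norm continuous in $u$, such that
$$\Psi(v')-\Psi(v)=\Psi'(u)(v'-v)+o(\|v'-v\|)\quad\text{as } v,v'\to u \text{ in } U.$$
It is *of class $C^2$* if $\Psi'$ is also of class $C^1$.

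A *variation of $u\in U$ in the direction $k$* is a sequence $(v_n,v_n',\delta_n)$ such that
$$v_n,v_n'\in U,\quad v_n\to u,\quad 0<\delta_n\to0,\quad k_n=(v_n'-v_n)/\delta_n\to k\ \text{ weakly in } L^2(\Sigma).$$
Every $k\in L^2(\Sigma)$ occurs in this way, even with strong convergence. Indeed, take $a_n,b_n\in U$ with $a_n-b_n\to k$, and put $v_n=u+\delta_nb_n$, $v_n'=u+\delta_na_n$ with $\delta_n$ small enough.

**2. The boundary control system.** The following hypotheses are in force throughout.

(H1) $I$ is a nonempty open set with $\bar I\subset\Omega$. Each point of $\partial I$ lies on the boundary of an open ball contained in $\Omega\setminus\bar I$.

(H2) $f\in L^\infty(\Omega)$, $f=-1$ on $I$, and $f$ is continuous and positive on $\Omega\setminus\bar I$.

Fix a smooth open set $\omega$ with $\bar I\subset\omega\Subset\Omega$, and put $\omega_T=\omega\times]0,T[$ and $[h]=\sup_{\omega_T}|\zeta_h|$. By interior estimates, $|\zeta_h|\le Ct\|h\|$ on $\omega_T$, and $[h_n]\to0$ if $h_n\to0$ weakly.

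For $u\in U$, problem (0.1) has a unique solution $y^u=S(u)$ such that $y^u-\zeta_u\in\mathcal H\cap W^{2,1}_q(Q)$ for all $q<\infty$. It is obtained in the usual way from the equations $Ly+1_I\min(1,y^+/\varepsilon)=f^+$. The $W_q^{2,1}$ bounds do not depend on $u$, the solution depends monotonically on the data, and
$$Ly^u=f\ \text{ outside } I,\qquad Ly^u=-1_{\{y^u>0\}}\ \text{ on } I\times]0,T[. \tag{2.1}$$
The function $y^u-y^v$ is caloric outside $\bar I$ and subcaloric where it is positive. Hence
$$|y^u-y^v-\zeta_{u-v}|(x,t)\le\max_{\bar I\times[0,t]}|\zeta_{u-v}|\le Ct\|u-v\|\quad\text{on } Q. \tag{2.2}$$
Comparing $y^u$ with its time translates, we get $\theta^u=y^u_t\ge0$. We set
$$O(u)=\{X\in Q;\ y^u>0\},\qquad K(u)=Q\setminus O(u),\qquad F(u)=Q\cap\partial O(u),$$
and define the *melting time* $\tau^u(x)=\sup\{t\in[0,T[;\ y^u(x,t)=0\}$. The letter $u$ is omitted when it is fixed.

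On a ball $b\Subset\Omega\setminus\bar I$ we have $d_\delta y\ge0$ and $L(d_\delta y)=f1_{\{t<\delta\}}$. Hence $\theta\ge e^{t\Delta_b}f$, where $\Delta_b$ is the Dirichlet Laplacian of $b$. Thus $\theta>0$ outside $\bar I$, and
$$\theta\ge c>0\quad\text{on }\partial\omega\times]0,T[,\quad\text{with $c$ independent of } u. \tag{2.3}$$
Since $\nabla y=0$ on $K$, Hopf's lemma and (H1) give $K\subset I\times]0,T[$.

The function $\theta$ is caloric on $O$, and it is positive there. Otherwise it would vanish on a component of some set $\{y(\cdot,t)>0\}$. This component would lie in $I$, and $y(\cdot,t)$ would be a positive solution of $\Delta y=1$ on it with zero boundary values, which is impossible.

We may therefore use the following known facts on $I\times]0,T[$. They go back to [8], [11] and to work of Blanchet and Lindgren–Monneau; see [18], Theorem 3.1 and Propositions 3.2, 3.3.

(A) $\theta$ is continuous. In particular it vanishes on $K$ and is subcaloric.

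(B) For each $(x_0,t_0)\in F$, the functions $r^{-2}y(x_0+rx,t_0+r^2t)$ converge locally uniformly on $R^{N+1}$, as $r\to0$, to a function $Y(x)$. Either $Y=\frac12((e\cdot x)^+)^2$ with $|e|=1$ (*regular point*), or $Y=\frac12x\cdot Ax$ with $A\ge0$, $\operatorname{tr}A=1$ (*singular point*). The projection of the singular set on $R^N$ has measure zero.

A continuous $y\ge0$ with $Ly=-1_{\{y>0\}}$ will be called a *local solution*. A continuous $w$ is *admissible* for $y$ if it is supercaloric on $\{y>0\}$ and nonnegative on $\{y=0\}$. Part (a) of the next lemma is Caffarelli's barrier argument [8], [9].

**Lemma 1.** (a) *If $w$ is admissible for a local solution $y$, and $w\ge y-r^2/(2N+1)$ on $C_r(X_1)$, then $w(X_1)\ge y(X_1)$.*

(b) *Let local solutions $y_n$ converge uniformly to $Y$ on $C_{3r}=C_{3r}(X_1)$. Let $w_n,\phi_n$ be admissible for $y_n$, with $\phi_n$ uniformly bounded. Suppose that $w_n^-\to0$ in $L^1(C_{3r})$, and that $w_n\to W>0$ uniformly on compact subsets of $C_{3r}\cap\{Y>0\}$. Then there is $\eta>0$ such that $w_n+\eta\phi_n\ge0$ on $C_r$ for all large $n$.*

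*Proof.* (a) The function $w-y+(|x-x_1|^2+t_1-t)/(2N+1)$ is supercaloric on $\{y>0\}$. It is nonnegative on $\{y=0\}$ and on the parabolic boundary of $C_r(X_1)$. Hence it is nonnegative at $X_1$.

(b) Put $\kappa=r^2/(2N+1)$. The functions $w_n^-$ are subcaloric, so they tend to zero uniformly on $C_{2r}$. Choose $R>0$ with $RW\ge Y$ on $C_{2r}\cap\{Y\ge\kappa/4\}$, and then $\eta$ with $R\eta|\phi_n|\le\kappa/4$. For large $n$ we have $R(w_n+\eta\phi_n)\ge y_n-\kappa$ on all of $C_{2r}$. Now (a) applies at each point of $C_r$. ∎

Taking $w=0$ in (a), we see that $\tau>0$ on $I$. Taking $w_n=\theta$ and $\phi_n=\pm\partial_iy$ in (b), we recover the estimate of [9],
$$|\nabla y|\le C\theta\quad\text{near each point of } F. \tag{2.4}$$
Thus $y$ is nondecreasing there in a cone of directions around $e_0$. It follows that $F=\{(x,\tau(x));\ 0<\tau(x)<T\}$ and that $\tau$ is continuous. In particular $F$ has measure zero.

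**Lemma 2.** *There is $C_0$ such that, for $u,v\in U$ and $\delta\ge C_0\|u-v\|$,*
$$y^v(\cdot-\delta e_0)\le y^u\ \text{ on }\omega_T,\qquad |\tau^u-\tau^v|\le\delta .$$

*Proof.* By (2.2) and (2.3), the first inequality holds on the parabolic boundary of $\omega\times]\delta,T[$. The function $y^v(\cdot-\delta e_0)-y^u$ is subcaloric where it is positive, so the inequality holds inside. The second follows by symmetry in $u,v$. ∎

Fix $g\in C_0^\infty(\Omega\setminus\bar I)$ with $0\le g\le1$ and $g=1$ near $\partial\omega$. We consider the linearized problem and an auxiliary one:
$$Lz=0\ \text{ on } O(u),\qquad z=0\ \text{ on } K(u),\qquad z-\zeta_h\in\mathcal H, \tag{2.5}$$
$$LZ=tg\ \text{ on } O(u),\qquad Z=0\ \text{ on } K(u),\qquad Z\in\mathcal H. \tag{2.6}$$

**Proposition 1.** *For $u\in U$ and $h\in L^2(\Sigma)$, these problems have unique solutions $z_h^u$ and $Z^u$. Along every variation of $u$ in a direction $k$,*
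$$(y^{v_n'}-y^{v_n})/\delta_n\to z^u_k\quad\text{in } L^2(Q)\text{ and locally uniformly on } Q\setminus F(u). \tag{2.7}$$
*Moreover, with $C$ independent of $u,v,h$, and for $\delta\ge C_0\|u-v\|$,*
$$Z^u_t\ge0,\qquad \|Z^u_t\|_{L^2(\Omega\times]0,s[)}\le Cs^{3/2}, \tag{2.8}$$
$$|z^u_h|\le C[h]\theta^u\ \text{ and }\ |z_h^u|\le C\|h\|Z^u\ \text{ on }\omega_T,\qquad \|z_h^u\|_{H^1(\omega_T)}\le C\|h\|, \tag{2.9}$$
$$|z_h^u-z_h^v|\le C\|h\|\,d_\delta(Z^u+Z^v),\qquad |Z^u-Z^v|\le d_\delta(Z^u+Z^v)\quad\text{on } Q. \tag{2.10}$$
*In particular $S:U\to L^2(Q)$ is of class $C^1$, and $S'(u)h=z_h^u$.*

*Proof.* Uniqueness and the bound $|z_h-\zeta_h|\le[h]$ follow from the maximum principle.

Let $q_n$ be the quotient in (2.7). By (2.2), $|q_n-\zeta_{k_n}|\le Ct$. For large $n$, the function $q_n$ is caloric near any given compact subset of $O$. By Lemma 2 it vanishes on any given compact subset of $K\setminus F$. Hence a subsequence converges as in (2.7) to some $z$, and $q_n-\zeta_{k_n}$ converges smoothly up to $\Sigma$. Lemma 2 also gives
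$$|q_n|\le\delta_n^{-1}d_{C\delta_n}(y^{v_n}+y^{v_n'})\quad\text{on }\omega_T.$$
The right side tends to $2C\theta$ in distributions. By (A), $z$ extends continuously by zero to $K$, so it solves (2.5) with $h=k$. This proves existence and (2.7).

The function $Z$ is constructed in the same way from $(\tilde y-y)/\delta$, where $\tilde y$ is the state with source $f+\delta tg$. Here $0\le\tilde y-y\le\delta t^2$. The proof of Lemma 2 gives $\tilde y(\cdot-C\delta e_0)\le y$ on a neighbourhood of $\bar I$ where $g=0$, so $0\le Z\le C\theta$ there.

The maximum principle gives $d_\delta Z\ge0$. Let $\gamma\ge0$ be smooth, nondecreasing and zero near $0$. Multiply (2.6) by $\gamma(Z)Z_t$ and integrate over $\Omega\times]0,s[$. The term on $\Sigma$ is nonnegative, and we get
$$\iint\gamma(Z)Z_t^2+\frac12\iint\gamma'(Z)Z_t|\nabla Z|^2+\frac12\int_\Omega\gamma(Z)|\nabla Z|^2\Big|_{t=s}\le\iint\gamma(Z)\,tg\,Z_t .$$
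Let $\gamma$ increase to $1$ on $]0,\infty[$. Each $Z(x,\cdot)$ is continuous, monotone, and smooth except at one point, so it is absolutely continuous. This gives (2.8).

The first bound in (2.9) holds on $\partial\omega\times]0,T[$ by (2.3), hence on $\omega_T$. On $\partial\omega\times]0,T[$ we also have $Z_t\ge ct$, by the argument used for (2.3), and $|\partial_tz_h|\le Ct\|h\|$, by interior estimates. The maximum principle first yields $|z_h|\le C\|h\|Z$ on $\omega_T$. It then yields $|d_\delta z_h|\le C\|h\|d_\delta Z$, because this reduces to the preceding bound wherever $X-\delta e_0\notin O$. So $\partial_tz_h$ is bounded in $L^2(\omega_T)$. The same is true of $\nabla z_h$, because $z_h^\pm$ are subcaloric.

On $K(u)\cup K(v)$ we have $d_\delta Z^u=Z^u$ and $d_\delta Z^v=Z^v$ by Lemma 2, so (2.10) holds there. Elsewhere the differences $z_h^u-z_h^v$ and $Z^u-Z^v$ are caloric, while $d_\delta(Z^u+Z^v)$ is supercaloric. This proves (2.10).

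The last assertion follows from (2.7), (2.8), (2.10) and the compactness of $h\to z_h$. ∎

**3. Variation of the free boundary and the second derivative.** We call $X_0\in F$ a *collision point* if
$$Y=\tfrac12(e\cdot x)^2\ \text{ for some unit vector } e,\qquad\text{and}\qquad \max_{C_r(X_0)}\theta=O(r).$$
Such points are singular. For $N=1$, the point where an interval of ice disappears is an example. The *total melting time* and the set of last points of ice are
$$\mathcal T(u)=\max_{\bar I}\tau^u,\qquad E(u)=\{x\in I;\ \tau^u(x)=\mathcal T(u)\}.$$

**Theorem 1.** *Assume* (H1), (H2), *and let $u\in U$. For every $X_0=(x_0,t_0)\in F(u)$ there is a bounded linear map*
$$h\to\xi(X_0;h)=\big(\xi'(X_0;h),\,(\pi_{x_0},h)\big)$$
*from $L^2(\Sigma)$ to $R^N\times R$, with $\pi_{x_0}\ge0$, and with $\xi'=0$ unless $X_0$ is a collision point, such that the following hold.*

(i) *$z_h=\xi(X_0;h)\cdot Dy+o(\theta)$ as $X\to X_0$.*

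(ii) *Let $\varepsilon>0$. For all $X$ near $X_0$ and all $v,v'\in U$ near $u$, with $k=v'-v$ and $\xi=\xi(X_0;k)$,*
$$y^v(X+\xi-\varepsilon\|k\|e_0)\le y^{v'}(X)\le y^v(X+\xi+\varepsilon\|k\|e_0). \tag{3.1}$$

(iii) *If $X_0$ is not a collision point, then as $v\to u$ in $U$,*
$$\tau^v(x_0)=\tau^u(x_0)-(\pi_{x_0},v-u)+o(\|v-u\|).$$

(iv) *If $\mathcal T(u)<T$, then $x\to\pi_x$ is continuous from $E(u)$ to $L^2(\Sigma)$, and as $v\to u$ in $U$,*
$$\mathcal T(v)=\mathcal T(u)-\min_{x\in E(u)}(\pi_x,v-u)+o(\|v-u\|). \tag{3.2}$$

The vectors $\xi$ supply the boundary condition for the second derivative. Consider the problem
$$
\begin{aligned}
&Lw=0\ \text{ and }\ |w|\le \text{const}\cdot Z_t\ \text{ on } O,\qquad w=0\ \text{ on } K,\qquad Bw=0\ \text{ on }\Sigma,\\
&w=\xi(X_0;k)\cdot Dz_h+o(1+Z_t)\quad\text{as } O\ni X\to X_0,\ \text{ for every } X_0\in F,
\end{aligned}\tag{3.3}
$$
for functions $w$ smooth on $O\cup\Sigma$.

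**Theorem 2.** *Assume* (H1), (H2). *For every $u\in U$ and $h,k\in L^2(\Sigma)$, problem* (3.3) *has a unique solution $w^u_{h,k}$. For $1\le q<2$, the map $S:U\to L^q(Q)$ is of class $C^2$, and*
$$S''(u)[h,k]=w^u_{h,k},\qquad \|w^u_{h,k}\|_{L^2(Q)}\le C\|h\|\,\|k\| .$$
*If $u_n\to u$ in $U$, and $h_n\to h$, $k_n\to k$ weakly, then $w^{u_n}_{h_n,k_n}\to w^u_{h,k}$ strongly in $L^q(Q)$ and weakly in $L^2(Q)$.*

Where $F$ is smooth, the Stefan condition $\theta_t=|\nabla\theta|^2$ turns the last line of (3.3) into the Dirichlet condition $w=\nabla z_h\cdot\nabla z_k$. This condition alone does not determine a caloric function on $O$. For instance, the Green function with pole at a last point of ice vanishes on the regular part of $F$. This is why Theorem 1 is needed at every point.

**4. Proof of Theorem 1.** The main step is a boundary Harnack principle valid at all points of $F$. Near regular points such principles are known (see [25]). Deriving them from a positivity lemma is in the spirit of [17].

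Let $\mathcal V$ be the space of functions $w$, defined and continuous near $X_0\in F$, which are caloric on $O$ and satisfy $|w|\le\text{const}\cdot\theta$. It contains $\theta$, $\partial_iy$ and $z_h$.

**Proposition 2.** *For every $w\in\mathcal V$ there is a unique $\xi(w)=(\xi'(w),\rho(w))$, with $\xi'\in Re$ at a collision point and $\xi'=0$ otherwise, such that*
$$w=\xi(w)\cdot Dy+o(\theta)\quad\text{as } X\to X_0 .$$
*The map $\xi$ is linear, $|\xi(w)|\le C\limsup|w|/\theta$, and $\liminf w/\theta\le\rho(w)\le\limsup w/\theta$. If $X_0$ is singular, then $\rho(\partial_iy)=0$ for all $i$.*

*Proof.* Take $X_0$ as the origin, and put
$$m(r)=\max_{C_r}\theta,\qquad \ell(w)=\lim_{r\to0}\ \inf_{C_r\cap O}\frac w\theta,\qquad \bar\ell(w)=-\ell(-w).$$
By (2.4) and (B), $m(r)\ge cr$. We choose $r_j\to0$ such that
$$m(r_j/2)\ge c\,m(r_j),\qquad \lambda_j=m(r_j)/r_j\to\lambda\in\,]0,\infty], \tag{4.1}$$
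with $\lambda=\infty$ whenever $m(r)/r$ is unbounded. In the bounded case this is immediate. In the unbounded case, take for $r_j/2$ the dyadic radii at which $m(r)/r$ exceeds its values at all preceding dyadic radii.

On $C_1$ set
$$y_j=r_j^{-2}y(r_jx,r_j^2t),\qquad w_j=w(r_jx,r_j^2t)/m(r_j),$$
and let $P=(B_1\cap\{Y>0\})\times]-1,0]$. The functions $w_j$ are uniformly bounded. Given finitely many $w\in\mathcal V$, we pass to a subsequence along which $w_j$ converges locally uniformly on $P$ to a caloric function $\hat w$. Put $\hat w=0$ outside $P$.

Then $w_j\to\hat w$ a.e. on $C_1$. At a singular point this holds because $P$ has full measure. At a regular point, Lemma 1(a) with $w=0$ shows that $y_j$ eventually vanishes at each point of $\{e\cdot x<0\}$. The limit of $(\partial_iy)_j$ is $\lambda^{-1}\partial_iY$. The limit $\Theta=\hat\theta\ge0$ is not identically zero, by (4.1) and the mean value inequality.

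*Step 1. We have $\hat w=\ell(w)\Theta$ on at least one component of $P$.* We may assume that $\ell(w)=0$. Then $w_j^-\to0$ uniformly, and $\hat w\ge0$. Suppose that $\hat w$ vanishes identically on no component. Since $P$ has at most two components, the strong maximum principle gives $\hat w>0$ on $P\cap C_{3r}$ for some small $r$. Lemma 1(b) with $\phi_j=-\theta_j$ then gives $w_j\ge\eta\theta_j$ on $C_r$ for large $j$. This contradicts $\ell(w)=0$.

Applying Step 1 to $-w$, we find that $\hat w=\bar\ell(w)\Theta$ on some component. If $P$ is connected, it follows that $\ell(w)=\bar\ell(w)$. Otherwise $Y=\frac12(e\cdot x)^2$, and $P$ has the two components $P_\pm=P\cap\{\pm e\cdot x>0\}$.

*Step 2. If $P$ has two components and $\lambda=\infty$, then again $\ell(w)=\bar\ell(w)$.* We use the local form of Caffarelli's parabolic version [10] of the Alt–Caffarelli–Friedman estimate [2]; see also [12], where it is applied to derivatives of solutions. Let $G$ be the heat kernel, and put
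$$\mathcal E(V)=\int_{C_1}|\nabla V|^2\,G(x,-t)\,dx\,dt,\qquad V^{(r)}=r^{-1}V(rx,r^2t).$$
The estimate states that if $V$ is continuous on $C_{r_0}$, $V(0)=0$, and $V^+,V^-$ are subcaloric, then
$$\mathcal E\big((V^{(r)})^+\big)\,\mathcal E\big((V^{(r)})^-\big)\le C(N,r_0)\max_{C_{r_0}}|V|^4\quad\text{for } 0<r<c(N)r_0 .$$

Apply this with $r=r_j$ to $\lambda_j^{-1}w+\eta\,\partial_ey$, where $\eta\ge0$. The rescaled function is $w_j+\eta\,\partial_ey_j$. Its positive and negative parts are bounded and subcaloric, so their spatial gradients are bounded in $L^2_{loc}$ in the interior of $C_1$. By weak lower semicontinuity,
$$\mathcal E(V^+)\,\mathcal E(V^-)\le C\eta^4\quad\text{for } V=\hat w+\eta\,e\cdot x, \tag{4.2}$$
with the convention $0\cdot\infty=0$.

Suppose that $\Theta=0$ on $P_-$. For $w=\theta$ we have $V^-=\eta(e\cdot x)^-$ and $V^+=\Theta+\eta(e\cdot x)^+$. So (4.2) gives
$$\mathcal E\big(\Theta+\eta(e\cdot x)^+\big)\le C\eta^2 .$$
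Letting $\eta\to0$, we find that $\Theta$ is independent of $x$. Hence $\Theta\equiv0$, a contradiction. By symmetry, $\Theta$ vanishes identically on neither component.

Now suppose that $\ell(w)<\bar\ell(w)$. After adding a multiple of $\theta$ and multiplying by a constant, we may assume that these numbers are $-1$ and $1$. By Step 1, $\hat w=\Theta$ on one component and $\hat w=-\Theta$ on the other. Each of $\hat w^\pm$ vanishes on one component and not on the other, so $\mathcal E(\hat w^\pm)>0$. This contradicts (4.2) with $\eta=0$.

If $X_0$ is not a collision point, we may therefore put $\xi(w)=(0,\ell(w))$.

*Step 3. Collision points.* Here $\lambda<\infty$, and (2.4) gives $\Theta\ge c|e\cdot x|$. By Step 1,
$$\hat w=\rho_\pm(w)\,\Theta\ \text{ on } P_\pm,\qquad \{\rho_+(w),\rho_-(w)\}=\{\ell(w),\bar\ell(w)\}.$$
The limit associated with $\partial_ey$ is $\lambda^{-1}e\cdot x$. So the numbers $a_\pm=\rho_\pm(\partial_ey)$ satisfy $a_-<0<a_+$. Solve the two equations
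$$\rho+\sigma a_\pm=\rho_\pm(w)$$
for $\rho,\sigma$, and put $\xi(w)=(\sigma e,\rho)$. The limit associated with $w-\xi(w)\cdot Dy$ is zero, so $\ell$ and $\bar\ell$ both vanish on this function. Moreover $\rho$ lies between $\ell(w)$ and $\bar\ell(w)$, and $|\sigma|(a_+-a_-)=\bar\ell(w)-\ell(w)$. The vector $\xi(w)$ is unique because $\ell(\partial_ey)\ne\bar\ell(\partial_ey)$.

*Step 4. Later times.* In all cases, the remainder $w^0=w-\xi(w)\cdot Dy$ satisfies $|w^0|\le\varepsilon\theta/2$ on some $C_{3r}$. Apply Lemma 1(b), with $\phi_n=0$, to the functions $y(\cdot+e_0/n)$ and $(\varepsilon\theta\pm w^0)(\cdot+e_0/n)$. We get $|w^0|\le\varepsilon\theta$ on $C_r+e_0/n$ for large $n$, and this set is a full neighbourhood of $X_0$. Linearity of $\xi$ follows from uniqueness.

Finally, let $X_0$ be singular. If it is not a collision point, then $\rho(\partial_iy)\Theta=\lambda^{-1}\partial_iY$ is odd in $x$, so $\rho(\partial_iy)=0$. At a collision point the limit associated with $\partial_iy$ is a multiple of that associated with $\partial_ey$, and again $\rho(\partial_iy)=0$. ∎

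We now prove Theorem 1. Put $\xi(X_0;h)=\xi(z_h)$. Then (i) holds, and the map is bounded by (2.9). More precisely,
$$|(\pi_x,h)|\le C[h]\quad\text{with $C$ independent of } x. \tag{4.3}$$
If $h\ge0$, then $z_h\ge0$, by the maximum principle for smooth $h$ and by density. Hence $\pi_x\ge0$.

Suppose that (ii) fails along $X_n\to X_0$ and $v_n,v_n'\to u$. Put $\delta_n=\|v_n'-v_n\|$. After extraction we have a variation in some direction $k$, and $\xi_n=\xi(X_0;k_n)\to\xi=\xi(X_0;k)$. By (i) there is a cylinder $C_{3r}(X_1)\subset I\times]0,T[$, with $X_0$ interior to $C_r(X_1)$, on which $|z_k-\xi\cdot Dy|\le\varepsilon\theta/2$. Put
$$y_n^\pm=y^{v_n}(\cdot+\delta_n\xi_n\pm\varepsilon\delta_ne_0),\qquad w_n=(y_n^+-y^{v_n'})/\delta_n .$$

By (2.1), $w_n$ is admissible for $y^{v_n'}$. The temperatures $\theta^{v_n}$ are subcaloric and locally bounded in $L^1$, so the $y^{v_n}$ are locally equi-Lipschitz. Hence $w_n$ is uniformly bounded. It tends to zero on $K\setminus F$. On $O$ it tends locally uniformly to
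$$\xi\cdot Dy+\varepsilon\theta-z_k\ge\varepsilon\theta/2>0 .$$
Lemma 1(b) gives $y^{v_n'}\le y_n^+$ on $C_r(X_1)$ for large $n$. The same argument applies to $(y^{v_n'}-y_n^-)/\delta_n$, which is admissible for $y_n^-$. Thus (3.1) holds at $X_n$ for large $n$, a contradiction.

The function $(x,v)\to\tau^v(x)$ is continuous. So (3.1) implies that, for $x$ near $x_0$ and $v$ near $u$,
$$\big|\tau^v(x)-\tau^u\big(x+\xi'(X_0;v-u)\big)+(\pi_{x_0},v-u)\big|\le\varepsilon\|v-u\|. \tag{4.4}$$
This proves (iii).

Now let $\mathcal T(u)<T$. At a regular point, (B) and Lemma 1(a) give $\tau(x_0-2re)\ge t_0+r^2$ for small $r$. So the points of $F$ above the compact set $E$ are singular. Suppose that $|z_h-\xi(X_0;h)\cdot Dy|\le\varepsilon\theta$ on an open set containing a singular point $X_1$. Applying the functional $\rho$ at $X_1$, we get $|(\pi_{x_1}-\pi_{x_0},h)|\le\varepsilon$. Hence $x\to\pi_x$ is weakly continuous on $E$. By (4.3) its range is relatively compact, so it is strongly continuous.

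Let $v_n\to u$ and $\delta_n=\|v_n-u\|>0$. We may assume that $k_n=(v_n-u)/\delta_n\to k$ weakly, and that points $x_n\in E(v_n)$ converge to some $\bar x\in E(u)$. For any $x_0\in E(u)$, formula (4.4) at $x=x_0-\xi'(X_0;v_n-u)$ gives
$$\liminf\,(\mathcal T(v_n)-\mathcal T(u))/\delta_n\ge-(\pi_{x_0},k).$$
With $x_0=\bar x$ and $x=x_n$, it shows that the upper limit is at most $-(\pi_{\bar x},k)$. The quotient therefore tends to $-\min_E(\pi_x,k)$. By (4.3), this is also the limit of $-\min_E(\pi_x,k_n)$. This proves (3.2) and completes the proof. ∎

**5. Proof of Theorem 2.** We first prove uniqueness. We then show that every limit of difference quotients of $S'$ solves (3.3).

**Lemma 3.** *Problem* (3.3) *has at most one solution.*

*Proof.* Let $\bar w$ be the difference of two solutions, and let $\varepsilon>0$. Put $\psi=(|\bar w|-\varepsilon Z_t)^+$ on $O\cup\Sigma$ and $\psi=0$ on $K$. Since $\bar w=o(1+Z_t)$ at every point of $F$, the function $\psi$ is continuous on $\overline\Omega\times]0,T[$.

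For $s>0$, let $H\ge0$ solve $LH=0$, $BH=0$ for $t>s$, with $H(s)=\psi(s)$. On $O$ we have $LZ_t=g\ge0$, and on $\Sigma$ we have $BZ_t=0$. The maximum principle applied to $\pm\bar w-\varepsilon Z_t-H$ on $O\cap\{t>s\}$ gives $\psi\le H$. Therefore, for $t>s$,
$$\|\psi(t)\|_{L^2(\Omega)}\le\|\psi(s)\|_{L^2(\Omega)}\le C\|Z_t(s)\|_{L^2(\Omega)} .$$
By (2.8), the right side tends to zero along a sequence $s\to0$. So $\psi=0$ for every $\varepsilon$, and $\bar w=0$. ∎

**Lemma 4.** *Let $(v_n,v_n',\delta_n)$ be a variation of $u$ in the direction $k$, and let $h_n\to h$ weakly. Then*
$$w_n=\big(z^{v_n'}_{h_n}-z^{v_n}_{h_n}\big)/\delta_n$$
*converges to a solution of* (3.3), *weakly in $L^2(Q)$ and strongly in $L^q(Q)$ for $q<2$.*

*Proof.* Write $y_n,z_n,Z_n$ for the functions associated with $(v_n,h_n)$, and $y_n',z_n',Z_n'$ for those associated with $(v_n',h_n)$. By (2.8) and (2.10), we have $z_n\to z_h$ and $Z_n,Z_n'\to Z$ in $L^2(Q)$. Also
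$$|w_n|\le C\delta_n^{-1}d_{C\delta_n}(Z_n+Z_n'),\qquad \|w_n\|_{L^2(Q)}\le C\|h_n\|\,\|k_n\|. \tag{5.1}$$
As in Proposition 1, a subsequence converges smoothly on $O\cup\Sigma$, and to zero on $K\setminus F$. By (5.1), the convergence holds in the stated topologies, and the limit $w$ satisfies the first line of (3.3).

Fix $X_0\in F$ and $\varepsilon>0$. Put $\xi_n=\xi(X_0;k_n)$, and denote by a tilde the translate $\tilde y_n=y_n(\cdot+\delta_n\xi_n)$, and likewise $\tilde z_n$, $\tilde Z_n$. By (3.1) there is a neighbourhood $\mathcal N\Subset I\times]0,T[$ of $X_0$ on which, for large $n$,
$$\tilde y_n(\cdot-\varepsilon\delta_ne_0)\le y_n',\qquad y_n'(\cdot-\varepsilon\delta_ne_0)\le\tilde y_n. \tag{5.2}$$
By (2.9) there is $C_1$, independent of $n$ and $\varepsilon$, such that $|z_n|\le C_1Z_n$ and $|z_n'|\le C_1Z_n'$ on $\omega_T$. Define
$$\psi_n=\delta_n^{-1}\Big(|z_n'-\tilde z_n|-C_1\,d_{\varepsilon\delta_n}(Z_n'+\tilde Z_n)\Big)^+\quad\text{on }\mathcal N .$$

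Suppose that one of $y_n'$, $\tilde y_n$ vanishes at $X$. By (5.2), both vanish at $X-\varepsilon\delta_ne_0$, and so do $Z_n'$ and $\tilde Z_n$. Hence $\psi_n(X)=0$. Where both are positive, $z_n'-\tilde z_n$ is caloric and $d_{\varepsilon\delta_n}(Z_n'+\tilde Z_n)$ is supercaloric. Thus $\psi_n$ is subcaloric on $\mathcal N$, and $-\psi_n$ is admissible for $y_n'$.

Moreover $\psi_n\le|w_n|+|z_n-\tilde z_n|/\delta_n$. This is bounded in $L^2(\mathcal N)$, by (5.1) and the $H^1$ bound in (2.9). So the $\psi_n$ are locally uniformly bounded. Lemma 1(b), applied to the temperatures $\theta^{v_n'}$ and to $\phi_n=-\psi_n$, gives $\eta\psi_n\le\theta^{v_n'}$ on a fixed neighbourhood of $X_0$. Passing to the limit on $O$, we obtain
$$|w-\xi(X_0;k)\cdot Dz_h|\le2C_1\varepsilon Z_t+\eta^{-1}\theta\quad\text{near } X_0 .$$
Since $\theta\to0$ at $X_0$ and $\varepsilon$ is arbitrary, this is the second line of (3.3). By Lemma 3 the whole sequence converges. ∎

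Lemmas 3 and 4 give the existence and uniqueness of $w^u_{h,k}$. It is bilinear in $(h,k)$, because the data of (3.3) are bilinear. Its $L^2$ bound follows from (5.1), applied to a variation whose quotients converge strongly.

Let $u_n\to u$, and let $h_n\to h$, $k_n\to k$ weakly. By Lemma 4 at $u_n$, we can choose $v_n,v_n'\in U$ and $\delta_n>0$ such that each of
$$\delta_n,\qquad\|v_n-u_n\|,\qquad\Big\|\frac{v_n'-v_n}{\delta_n}-k_n\Big\|,\qquad\Big\|\frac{z_{h_n}^{v_n'}-z_{h_n}^{v_n}}{\delta_n}-w^{u_n}_{h_n,k_n}\Big\|_{L^q(Q)}$$
is less than $1/n$. This is a variation of $u$ in the direction $k$. Lemma 4 at $u$ then gives
$$w^{u_n}_{h_n,k_n}\to w^u_{h,k}\quad\text{in } L^q(Q),\text{ and weakly in } L^2(Q). \tag{5.3}$$

Since the unit ball of $L^2(\Sigma)$ is weakly compact, (5.3) shows that the bilinear map $w^u$ is norm continuous in $u$. For the same reason, Lemma 4 and (5.3) show that
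$$\sup_{\|h\|\le1}\big\|z_h^{v'}-z_h^v-w^u_{h,v'-v}\big\|_{L^q(Q)}=o(\|v'-v\|)\quad\text{as } v,v'\to u\text{ in } U .$$
This completes the proof. ∎

**6. Optimality conditions.** Let $y_d\in L^2(Q)$, $\beta>0$ and $0\le a<b\le\infty$. Let $W$ be the space of all $h\in H^1(0,T;L^2(\Gamma))$ with $h(0)=0$, normed by $\|h_t\|$. Our first problem is: *Minimize*
$$J(u)=\frac12\int_Q|y^u-y_d|^2\,dx\,dt+\frac\beta2\|u_t\|^2 \tag{6.1}$$
*over $U_0=\{u\in W;\ a\le u_t\le b\}$.*

For $u^*\in U_0$ with state $y^*$, the adjoint system is
$$
\begin{aligned}
&-p_t-\Delta p=y^*-y_d\ \text{ on } O(u^*),\qquad p=0\ \text{ on } K(u^*),\\
&Bp=0\ \text{ on }\Sigma,\qquad p(\cdot,T)=0 .
\end{aligned}\tag{6.2}
$$
It is understood as follows. Let $\mathcal X$ be the space of all $\chi\in H^1(Q)$ which vanish near $K(u^*)$, at $t=0$, and, in the Dirichlet case, on $\Sigma$. Put
$$\mathcal A(\chi,p)=\int_Q(\chi_tp+\nabla\chi\cdot\nabla p)+\alpha\int_\Sigma\chi p,$$
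without the last term in the Dirichlet case. A solution is an element $p$ of the closure of $\mathcal X$ in $L^2(0,T;H^1(\Omega))$ such that $\mathcal A(\chi,p)=\int_Q(y^*-y_d)\chi$ for all $\chi\in\mathcal X$.

A solution exists by Lions' projection theorem [21], and it is of class $H^{2,1}$ away from $\bar I$. Put $B^*p=-\partial p/\partial\nu$ in the Dirichlet case and $B^*p=p|_\Sigma$ otherwise. By (6.4) below, $B^*p$ does not depend on the choice of $p$. With $z_h$ and $w_{h,h}$ taken at $u^*$, define
$$\Lambda=\beta u^*_t+\int_t^TB^*p\,ds,\qquad \mathcal Q(h)=\int_Q\big(z_h^2+(y^*-y_d)\,w_{h,h}\big)\,dx\,dt+\beta\|h_t\|^2,$$
$$\mathcal C=\{h\in W;\ h_t\ge0\text{ where }u_t^*=a,\ \ h_t\le0\text{ where }u_t^*=b,\ \ h_t=0\text{ where }\Lambda\ne0\}.$$

**Theorem 3.** *Assume* (H1), (H2). *If $u^*$ is a local minimum of* (6.1) *in the norm of $W$, then*
$$u_t^*=\operatorname{Proj}_{[a,b]}\Big(-\beta^{-1}\int_t^TB^*p\,ds\Big)\quad\text{a.e. on }\Sigma, \tag{6.3}$$
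*and $\mathcal Q\ge0$ on $\mathcal C$. Moreover, for any $u^*\in U_0$ the following are equivalent:*

(a) *equation* (6.3) *holds, and $\mathcal Q(h)>0$ for all $h\in\mathcal C\setminus\{0\}$;*

(b) *there is $c>0$ such that $J(u)\ge J(u^*)+c\|u_t-u_t^*\|^2$ for all $u\in U_0$ near $u^*$ in $W$.*

*Proof.* Let $h\in C_0^\infty(\Sigma)$. Let $\varphi(x)$ be smooth, equal to $0$ near $\bar I$ and to $1$ near $\Gamma$. By (2.9), the continuous function $\chi=z_h-\varphi\zeta_h$ belongs to $H^1(Q)$. It is the limit in $H^1(Q)$ of the truncations $(|\chi|-\varepsilon)^+\operatorname{sgn}\chi\in\mathcal X$. Hence $\mathcal A(\chi,p)=\int_Q(y^*-y_d)\chi$.

On the other hand, (2.5) gives $\mathcal A(\chi,\psi)=-\int_Q\psi L(\varphi\zeta_h)$ for $\psi\in\mathcal X$, and so for $\psi=p$. Green's formula gives
$$\int_Q(y^*-y_d)\varphi\zeta_h=\int_Qp\,L(\varphi\zeta_h)+(B^*p,h).$$
Combining these identities and using density, we obtain
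$$\int_Q(y^*-y_d)z_h\,dx\,dt=(B^*p,h)\quad\text{for all } h\in L^2(\Sigma). \tag{6.4}$$

By (2.7), (5.3) and the weak $L^2$ convergence in Lemma 4, the first term of (6.1) is of class $C^2$ on $U$. Therefore
$$J(u^*+h)=J(u^*)+(\Lambda,h_t)+\tfrac12\mathcal Q(h)+o(\|h_t\|^2)\quad\text{for } u^*+h\in U_0 . \tag{6.5}$$
The same facts show that $\mathcal Q(h)-\beta\|h_t\|^2$ is sequentially weakly continuous on $W$. From here the argument is classical (see [7]).

Condition (6.3) is equivalent to $(\Lambda,u_t-u_t^*)\ge0$ for all $u\in U_0$, so it holds at a local minimum. Given $h\in\mathcal C$, define $h^n\in\mathcal C$ by setting $h_t^n=0$ where $|h_t|>n$ or $0<\operatorname{dist}(u_t^*,\{a,b\})<1/n$, and $h^n_t=h_t$ elsewhere. Then $u^*+sh^n\in U_0$ for small $s>0$, and $h^n\to h$ in $W$. So (6.5) gives $\mathcal Q(h)\ge0$ at a local minimum, and $\mathcal Q(h)\ge2c\|h_t\|^2$ under (b).

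Suppose that (a) holds and (b) fails. Then there are $\delta_n\downarrow0$ and $h^n$, with $\|h^n_t\|=1$ and $u^*+\delta_nh^n\in U_0$, such that
$$\delta_n^{-1}(\Lambda,h_t^n)+\tfrac12\mathcal Q(h^n)\le o(1).$$
The first term is nonnegative. Hence a weak limit $h$ of a subsequence satisfies $(\Lambda,h_t)=0$, belongs to $\mathcal C$, and has $\mathcal Q(h)\le0$. By (a), $h=0$. But then $\mathcal Q(h^n)\to\beta>0$ along this subsequence, a contradiction. ∎

Our second problem involves the free boundary itself: *Minimize*
$$c_1\mathcal T(u)+c_2\int_I|\tau^u-\tau_d|\,dx+\Phi(u). \tag{6.6}$$
Here $c_1,c_2\ge0$, the target $\tau_d:I\to[0,T]$ is measurable, and $\Phi$ is a proper, lower semicontinuous convex function on $L^2(\Sigma)$ with domain contained in $U$. The integral is the volume of the symmetric difference between the ice region $K(u)$ and the prescribed region $\{0<t\le\tau_d(x)\}$.

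**Theorem 4.** *Assume* (H1), (H2). *Let $u^*$ be a local minimum of* (6.6) *in $L^2(\Sigma)$, with $\Phi(u^*)<\infty$ and $\mathcal T(u^*)<T$. Then there are a probability measure $\mu$ on $E(u^*)$ and a measurable function $s:I\to[-1,1]$, equal to $\operatorname{sgn}(\tau^{u^*}-\tau_d)$ where $\tau^{u^*}\ne\tau_d$, such that*
$$c_1\int_{E(u^*)}\pi_x\,d\mu(x)+c_2\int_Is(x)\,\pi_x\,dx\ \in\ \partial\Phi(u^*). \tag{6.7}$$

*Proof.* By (B), Theorem 1(iii) applies for a.e. $x\in I$. In particular $x\to\pi_x$ is measurable, and it is bounded by (4.3). As $\mu$ and $s$ vary, the left sides of (6.7) form a convex, weakly compact set $\mathcal M\subset L^2(\Sigma)$.

Let $v$ be in the domain of $\Phi$. By (3.2), Theorem 1(iii), Lemma 2 and dominated convergence, the first two terms of (6.6) together have the derivative $\max_{\gamma\in\mathcal M}(-\gamma,v-u^*)$ in the direction $v-u^*$. Optimality and the convexity of $\Phi$ give
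$$\max_{\gamma\in\mathcal M}\big\{\Phi(v)-\Phi(u^*)-(\gamma,v-u^*)\big\}\ge0 .$$
The expression in braces is convex in $v$, and affine and weakly continuous in $\gamma$. By the minimax theorem, one $\gamma\in\mathcal M$ makes it nonnegative for all $v$. This is (6.7). ∎
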